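\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Square-Root Law with Sharp Constant $4/\pi$ for Pruned Federated Learning at the Network Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter concerns wireless federated learning (FL) in which gradients are computed at pruned models and sent over lossy links. The known non-convex bound for this system assumes that the weights remain bounded during training. We remove that assumption and determine the error floor that is left. Let user $i$ hold a fraction $p_i$ of the data and prune at rate $\rho_i$. For $\beta$-smooth losses, initial gap $\Delta$ and zero initialization, pruned FL attains the floor $\frac4\pi\beta\Delta\sum_ip_i\sqrt{\rho_i}$ on the squared gradient norm, for all packet error rates below one. An explicit formula covers every initialization. For small pruning rates, no algorithm improves the constant $4/\pi$ uniformly over systems, and no linear-span algorithm improves it for any system. When all users prune equally, however, shrinking a random set of output weights lowers the constant to $8/\pi^2$ with no extra communication. Finally, we find the pruning rates that best balance latency against the floor.
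\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{dge} devices that take part in federated learning (FL) are often too slow to train a full neural network, and their uplinks drop packets. Pruning shortens each round, but the gradient is then evaluated away from the global model. Choosing a pruning rate therefore requires knowing how much accuracy this costs.

Chen \textit{et al.} \cite{chen} quantified the effect of packet errors on FL, and Liu \textit{et al.} \cite{liu} that of pruning. Ren, Ni and Tian \cite{ren} treated both for non-convex losses, and their Theorem~1 is the result improved here. Its pruning term is linear in the pruning rates and proportional to an assumed bound $D^2$ on the squared norm of the iterates. The non-convex bounds of Lin \textit{et al.} \cite{lin} and Zhou \textit{et al.} \cite{zhou} also contain the norms of the iterates, and the recent bound of Hu \textit{et al.} \cite{hu} contains the pruning errors along the trajectory. These quantities are produced by training, and they can diverge.

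Other analyses avoid them by changing the setting. Khaled and Richt\'arik \cite{khaled} assumed strong convexity, and Shulgin and Richt\'arik \cite{shulgin} studied quadratic losses. Mohtashami \textit{et al.} \cite{moh} required the perturbation to be small relative to the gradient, and Demidovich \textit{et al.} \cite{mast} optimized a mask-averaged loss. For \emph{unbiased} noise that grows with the distance from the initial point, Fazla \textit{et al.} \cite{fazla} and Wu \cite{wu} obtained non-convex guarantees without bounded iterates. Pruning creates a growing \emph{bias}, which does not average out.

We ask what accuracy pruned FL can guarantee from smoothness and the initial model alone. Our contributions are as follows.
\begin{itemize}
\item[1)] We prove a convergence bound that needs no bound on the weights. With unbiased aggregation, it also needs no gradient-growth assumption and has no packet error floor. The remaining floor is explicit and grows as the square root of small pruning rates.
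\item[2)] We prove a lower bound for all randomized algorithms that evaluate the losses at pruned models. It shows that our floor is asymptotically optimal, including its constant and its dependence on the initial model.
\item[3)] For equal pruning rates, we give an output rule that beats every linear-span algorithm. We also solve the pruning control problem associated with the new floor.
\end{itemize}

\section{System Model}
We use the system of \cite{ren}, with one base station (BS) and $I$ user equipments (UEs). UE $i$ trains on $K_i$ samples with average loss $F_i:\mathbb R^n\to\mathbb R$. Put $p_i=K_i/\sum_jK_j$ and $F=\sum_ip_iF_i$. The global model in round $s$ is $W_s$, for $s=0,\dots,S$, and $N=S+1$. The pruning rates $\rho_i\in[0,1)$ and the packet error rates $q_i\in[0,1)$ are fixed over time, and some $\rho_i$ is positive.

\subsection{Communication Latency Model}
Fix the bandwidth allocation, and let $t_i>0$ be the time UE $i$ needs to train and upload without pruning. Up to an additive constant, a round lasts $\max_i(1-\rho_i)t_i$.

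\subsection{Federated Learning Model}
UE $i$ forms $\tilde W_s^i=W_s-\Pi_s^iW_s$, where $\Pi_s^i$ projects onto $\rho_in$ coordinates (an integer). We require that, given the earlier rounds,
\begin{equation}\label{mask}
\E\|\Pi_s^iW_s\|^2\le\rho_i\|W_s\|^2.
\end{equation}
Both magnitude pruning and uniformly random pruning satisfy \eqref{mask}. As in the analysis of \cite{ren}, the UE sends $\nabla F_i(\tilde W_s^i)$. Appendix~A also covers random pruning in which only the kept coordinates are sent.

Let $C_s^i$ indicate successful reception. These indicators have means $1-q_i$ and are independent of one another, of the current masks and of the past. The BS sets $W_{s+1}=W_s-\eta g_s$, using either
\begin{equation}\label{ruleN}
g_s=\frac{\sum_ip_iC_s^i\nabla F_i(\tilde W_s^i)}{\sum_ip_iC_s^i},
\end{equation}
with $g_s=0$ if nothing arrives, or
\begin{equation}\label{ruleU}
g_s=\sum\nolimits_i\frac{p_iC_s^i}{1-q_i}\nabla F_i(\tilde W_s^i).
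\end{equation}
Rule \eqref{ruleN} is that of \cite{ren}. Rule \eqref{ruleU} is standard inverse-probability weighting. It uses the rates $q_i$, which the BS of \cite{ren} already computes for bandwidth allocation. We write
\begin{equation*}
\delta=\sum_ip_i\sqrt{\rho_i},\quad \bar q=\sum_ip_iq_i,\quad \nu=\sum_i\frac{p_i^2q_i}{1-q_i}.
\end{equation*}

\section{Convergence and Problem Formulation}
\subsection{Convergence Analysis}
We need one assumption.

\noindent\textbf{Assumption 1.} Each $\nabla F_i$ is $\beta$-Lipschitz, $F(W_0)-\inf F\le\Delta$ with $\Delta>0$, and $\|W_0\|=R$.

Lipschitz continuity of the gradients is the form of smoothness used in the proof in \cite{ren}. To state finite-time bounds, let $\xi_1,\xi_2,\xi_3\ge0$ be any constants such that, for all $i$ and $s$,
\begin{equation}\label{growth}
\|\nabla F_i(\tilde W_s^i)\|^2\le\xi_1+\xi_2\|\nabla F(W_s)\|^2+\xi_3\|W_s\|^2.
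\end{equation}
This is no restriction, because Assumption~1 always allows
\begin{equation}\label{default}
\xi_1=2\max\nolimits_i\|\nabla F_i(0)\|^2,\quad\xi_2=0,\quad\xi_3=2\beta^2.
\end{equation}

Let $\mathcal E_N=\frac1N\sum_{s=0}^S\E\|\nabla F(W_s)\|^2$, the expected squared gradient norm at a uniformly chosen iterate. For rule \eqref{ruleN} with $\eta=1/\beta$, Theorem~1 of \cite{ren} states that
\begin{equation}\label{old}
\mathcal E_N\le\frac{2\beta\Delta/N+8\xi_1\bar q+2\beta^2D^2I\sum_ip_i^2\rho_i}{1-8\xi_2}.
\end{equation}
It requires $\xi_3=0$, $\xi_2<1/8$ and $\E\|W_s\|^2\le D^2$ for all $s$.

The last condition can fail even for a convex loss. Take one UE with no packet errors, $u=n^{-1/2}(1,\dots,1)$, $W_0=0$ and
\begin{equation}\label{example}
F(W)=\ln(1+e^{-\ip uW})+\tfrac12\|\Pi W\|^2,
\end{equation}
where $\Pi$ projects onto the first $\rho n$ coordinates. Magnitude pruning, with ties broken by index, gives $W_s=r_su$ and $r_{s+1}=r_s+\eta/(1+e^{(1-\rho)r_s})$. Every uploaded gradient has norm at most one, but $r_s\to\infty$ and $\|\nabla F(W_s)\|\ge\sqrt\rho\,r_s-1$. Hence $\mathcal E_N\to\infty$ for every fixed $\eta$. The following theorem shows that it suffices to limit the product $\eta N$.

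\begin{theorem}\label{thm:upper}
Let Assumption~1 hold. Choose $0<\eta<1/\beta$ and $\omega>0$ such that
\begin{equation}\label{theta}
\theta:=\frac{\omega\eta N}{\sqrt{1-\beta\eta}}<\frac\pi2.
\end{equation}
For rule \eqref{ruleN}, put $k=2$ and $\mu=8\bar q$. For rule \eqref{ruleU}, put $k=1$ and $\mu=(\beta+\omega\tan\theta)\eta\nu$. If $\omega^2\ge k\beta^2\delta^2+\mu\xi_3$ and $d:=1-\mu\xi_2>0$, then
\begin{equation}\label{main}
\mathcal E_N\le\underbrace{\frac{2\Delta}{d\eta N}}_{\text{initial gap}}+\underbrace{\frac{\mu\xi_1}{d}}_{\text{packet error}}+\underbrace{\frac{\omega^2R^2}{d}\,\frac{\tan\theta}{\theta}}_{\text{pruning}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~A.
\end{IEEEproof}

The trajectory bound $D$ has been replaced by the known initial norm $R$. If a bound $D$ is available, a special case of the same proof recovers \eqref{old}, with $1-8\xi_2\bar q$ in place of $1-8\xi_2$ and $\delta^2$ in place of $I\sum_ip_i^2\rho_i\ge\delta^2$.

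Through \eqref{theta}, pruning also keeps the first term of \eqref{main} from vanishing. Its total effect is described by
\begin{equation}\label{Phi}
\Phi(\omega)=\inf_{0<\theta<\pi/2}\frac{2\omega\Delta+\omega^2R^2\tan\theta}{\theta}.
\end{equation}
Using $\tan\theta\ge\theta$ on one side and $\theta=1$ on the other gives
\begin{equation*}
\tfrac4\pi\omega\Delta+\omega^2R^2\le\Phi(\omega)\le2\omega\Delta+1.56\,\omega^2R^2.
\end{equation*}
Moreover, $\Phi(\omega)=\frac4\pi\omega\Delta$ if $R=0$, and $\Phi(\omega)\sim\frac4\pi\omega\Delta$ as $\omega\to0$ for every fixed $R$.

We say that a method \emph{attains the floor} $\gamma$ if, for every $\gamma'>\gamma$ and all large $N$, some learning rate gives an output $\hat W$ with $\E\|\nabla F(\hat W)\|^2\le\gamma'$. The learning rate and the threshold on $N$ must be independent of $n$. They may depend on the losses only through $\beta$, $\Delta$ and a bound on $\max_i\|\nabla F_i(0)\|$.

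\begin{corollary}\label{cor}
Under Assumption~1 alone, rule \eqref{ruleU} with a uniformly chosen iterate as output attains the floor $\Phi(\beta\delta)$. If \eqref{growth} holds with $\xi_3=0$, then for every $\xi_2$ and $N$ a suitable $\eta$ gives
\begin{align}\label{rate}
\mathcal E_N\le{}&\frac{8\beta\Delta(1+2\nu\xi_2)}{N}+8\sqrt{\frac{\beta\Delta\nu\xi_1}{N}}\nonumber\\
&+8\beta\Delta\delta+3\beta^2\delta^2R^2.
\end{align}
\end{corollary}
\begin{IEEEproof}
Use \eqref{default}, fix $\omega>\beta\delta$ and $\theta\in(0,\pi/2)$, and let $\eta$ solve the equality in \eqref{theta}. As $N\to\infty$, we have $\eta N\to\theta/\omega$ and $\mu\to0$. So Theorem~\ref{thm:upper} applies for large $N$, and its bound tends to the ratio in \eqref{Phi}. Taking the infimum over $\omega$ and $\theta$ proves the first claim.

For the second, take $\omega=\beta\delta$ and
\[
1/\eta=2\beta(1+2\nu\xi_2+\delta N)+\sqrt{\beta\nu\xi_1N/\Delta}.
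\]
Then $\theta\le1/\sqrt2$, so $\tan\theta\le\min\{1,3\theta/2\}$, $\mu\le2\beta\eta\nu$ and $d\ge1/2$. Substitution in \eqref{main} gives \eqref{rate}.
\end{IEEEproof}

We next show that this floor is sharp. A \emph{pruned algorithm} is any randomized procedure that makes at most $T$ adaptive queries and outputs some $\hat W\in\mathbb R^n$, which may be dense. A query consists of a UE $i$ and any point $W$ with at least $\rho_in$ zero entries. It returns $F_i(W)$ and $\nabla F_i(W)$ exactly. Such an algorithm can simulate packet errors, local steps and any choice of masks. We call it \emph{linear-span} if $\hat W$ always lies in the span of $W_0$ and the returned gradients. This covers \eqref{ruleN} and \eqref{ruleU} with any learning rates, momentum, weight decay or averaging. Define
\begin{gather*}
\chi=\max_i\sqrt{\rho_i}\,\Big(1+\frac{\beta\delta R^2}{\Delta}\Big),\qquad p_+=\sum_{i:\rho_i>0}p_i,\\
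c_+=\max\bigg\{\frac12,\ \frac{1-p_+}{\sqrt{(1-p_+)^2+p_+^2}}\bigg\}.
\end{gather*}

\begin{theorem}\label{thm:lower}
Fix $\beta,\Delta,R,(p_i),(\rho_i)$ and $T$. There is $n_0$ such that the following holds for all $n\ge n_0$. For every pruned algorithm, there are an initial model and losses satisfying Assumption~1 and $\max_i\|\nabla F_i(0)\|^2\le\beta\Delta$, for which
\begin{equation}\label{lower}
\E\|\nabla F(\hat W)\|^2\ge(1-30\sqrt\chi)\,\Phi(c\beta\delta)
\end{equation}
with $c=c_+$. For linear-span algorithms, \eqref{lower} holds with $c=1$. The threshold $n_0$ grows only logarithmically in $T$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~B.
\end{IEEEproof}

Consider the limit $\chi\to0$. It permits any fixed value of $\beta\delta R^2/\Delta$, so either term of \eqref{Phi} may dominate. In this limit, $\Phi(\beta\delta)$ is the exact floor of linear-span algorithms for every system. Since $c_+=1-O(p_+^2)$, it is also the exact floor of \emph{all} algorithms when the share $p_+$ of data held by pruning UEs tends to zero. Thus no algorithm can guarantee a fixed fraction less than one of $\Phi(\beta\delta)$ on all systems.

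For $R=0$, the order $\beta\Delta\delta$ is optimal without any smallness condition. Indeed, a pruned algorithm for rates $\rho_i$ is also one for rates $\rho_i/60^4$, and for those rates $30\sqrt\chi\le1/2$. In particular, no floor that is linear in the pruning rates can hold with a coefficient depending only on $\beta$, $\Delta$ and $R$.

One cannot take $c=1$ in Theorem~\ref{thm:lower} for all algorithms and all systems, as the next result shows.

\begin{theorem}\label{thm:readout}
Let Assumption~1 hold and $\rho_i=\rho$ for all $i$, so that $\delta=\sqrt\rho$. Run rule \eqref{ruleU} with uniformly random masks. Draw a round $s$, a projection $\Pi$ onto $\rho n$ coordinates and $\tau\in[0,1]$ independently and uniformly, and output
\begin{equation}\label{readout}
\hat W=W_s-\tau\Pi W_s.
\end{equation}
This method attains the floor $(1+\chi)(1-\delta)^{-3/2}\,\Phi(2\beta\delta/\pi)$.
\end{theorem}
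\begin{IEEEproof}
The proof is in Appendix~C.
\end{IEEEproof}

Table~\ref{tab} collects the resulting constants.

\begin{table}[t]
\caption{Floor Divided by $\beta\Delta\delta$ as $\max_i\rho_i\to0$}\label{tab}
\centering
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Algorithms}&\textbf{System}&\textbf{Lower bound}&\textbf{Attained}\\\hline
Linear-span&any&$4/\pi$&$4/\pi\approx1.273$\\\hline
All&$p_+\to0$&$4/\pi$&$4/\pi$\\\hline
All&$p_+=0.2$&$1.235$&$4/\pi$\\\hline
All&any&$2/\pi$&$4/\pi$\\\hline
All&equal rates&$2/\pi\approx0.637$&$8/\pi^2\approx0.811$\\\hline
\end{tabular}
\end{table}

\subsection{Problem Formulation}
Following \cite{ren}, we weigh latency against learning cost with $\lambda\in(0,1)$ and treat the rates as continuous. As the learning cost we use the floor of Corollary~\ref{cor} for $R=0$, which is also its leading term for fixed $R$ and small rates:
\begin{subequations}\label{problem}
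\begin{align}
\min_{\boldsymbol\rho}\ \ &(1-\lambda)\max_i(1-\rho_i)t_i+\frac{4\lambda\beta\Delta}{\pi}\sum_ip_i\sqrt{\rho_i}\\
{\rm s.t.}\ \ &0\le\rho_i\le\rho_i^{\max}<1,\quad\forall i.
\end{align}
\end{subequations}
Packet error rates do not appear, because they affect only how fast the floor is approached.

\section{Proposed Solution}
The pruning subproblem in \cite{ren} is a linear program, whereas \eqref{problem} is non-convex. The reduction to a common deadline used there still leads to a global solution.

\begin{proposition}
Let $t^{\min}=\max_i(1-\rho_i^{\max})t_i$. Problem \eqref{problem} has an optimal solution $\rho_i^*=(1-t^*/t_i)_+$ with
\[
t^*\in\{t^{\min}\}\cup\{t_i:t_i\ge t^{\min}\}.
\]
Moreover, $\boldsymbol\rho=0$ is a strict local minimizer for every $\lambda\in(0,1)$.
\end{proposition}
\begin{IEEEproof}
For a deadline $t\in[t^{\min},\max_it_i]$, the smallest feasible rates are $(1-t/t_i)_+$. The resulting cost is continuous in $t$ and concave between consecutive values $t_i$. Its minimum on each such interval is therefore attained at an endpoint. Near $\boldsymbol\rho=0$, latency falls by at most $\max_i\rho_it_i$, while the learning cost rises by at least a positive multiple of $\max_i\sqrt{\rho_i}$.
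\end{IEEEproof}

The BS thus compares at most $I+1$ deadlines. Under this worst-case criterion, very light pruning is always worse than none.

\section{Conclusion}
We replaced the bounded-weight analysis of pruned wireless FL by a guarantee that depends only on smoothness and the initial model. The floor $\Phi(\beta\delta)$ is asymptotically exact for linear-span algorithms on every system, and for all algorithms when the pruning UEs hold a small share of the data. For other systems, the best constant over all algorithms is determined only within the ranges of Table~\ref{tab}. The lower bounds are worst-case statements in high dimension over the class of Assumption~1, and we do not claim that the vanishing terms of \eqref{rate} are optimal.

\appendices
\section{Proof of Theorem \ref{thm:upper}}
We add to the loss a multiple of $\|W_s\|^2$ whose coefficient follows a Riccati equation backwards in time, as in finite-horizon robust control.

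\begin{lemma}\label{lem:ric}
Let $\alpha,\eta,\omega>0$ and $\theta=\omega\eta N/\sqrt\alpha<\pi/2$. Put $a_s=\omega\sqrt\alpha\tan((N-s)\theta/N)$. Then $a_N=0$ and $a_0/(\eta N)=\omega^2\tan\theta/\theta$. For $0\le s<N$, we have $\eta a_{s+1}<\alpha$, and for all vectors $W,g$,
\begin{equation}\label{ric}
a_{s+1}\|W-\eta g\|^2\le(a_s-\eta\omega^2)\|W\|^2+\eta\alpha\|g\|^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The two identities are immediate. Put $h=\theta/N$ and $y_s=\eta a_s/\alpha=h\tan((N-s)h)$. Since $(N-s)h<\pi/2$,
\[
y_{s+1}\le\tan h\,\tan((N-s-1)h)<1.
\]
The addition formula for the tangent and $\tan h\ge h$ give
\[
y_s\ge\frac{y_{s+1}+h^2}{1-y_{s+1}}\ge h^2+\frac{y_{s+1}}{1-y_{s+1}}.
\]
Multiplying by $\alpha/\eta$ yields $a_s-\eta\omega^2\ge a_{s+1}/(1-y_{s+1})$. Finally, $a_{s+1}\|W-\eta g\|^2-\eta\alpha\|g\|^2$ is a concave quadratic in $g$ with maximum $a_{s+1}\|W\|^2/(1-y_{s+1})$.
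\end{IEEEproof}

Take $\alpha=1-\beta\eta$. Let $\E_s$ denote expectation given the past and the masks of round $s$. Put $\bar g_s=\E_sg_s$ and $v_s=\E_s\|g_s-\bar g_s\|^2$. All moments below are finite, because $\|g_s\|$ is at most a constant times $1+\|W_s\|$. Smoothness and the polarization identity give
\begin{align}\label{descent}
2\E_sF(W_{s+1})\le{}&2F(W_s)-\eta\|\nabla F(W_s)\|^2-\eta\alpha\|\bar g_s\|^2\nonumber\\
&+\eta\|\bar g_s-\nabla F(W_s)\|^2+\beta\eta^2v_s.
\end{align}
Also $\E_s\|W_{s+1}\|^2=\|W_s-\eta\bar g_s\|^2+\eta^2v_s$. Define
\begin{align*}
V_s&=2(F(W_s)-\inf F)+a_s\|W_s\|^2,\\
e_s&=\|\bar g_s-\nabla F(W_s)\|^2+(\beta+a_{s+1})\eta v_s.
\end{align*}
Adding \eqref{ric} to \eqref{descent} cancels the terms in $\|\bar g_s\|^2$:
\begin{equation}\label{potential}
\E_sV_{s+1}\le V_s-\eta\big(\|\nabla F(W_s)\|^2+\omega^2\|W_s\|^2-e_s\big).
\end{equation}

Let $H_s$ be the right side of \eqref{growth}. We claim that
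\begin{equation}\label{err}
\E e_s\le k\beta^2\delta^2\E\|W_s\|^2+\mu\E H_s.
\end{equation}
Put $G_s=\sum_ip_i\nabla F_i(\tilde W_s^i)$. By \eqref{mask} and Minkowski's inequality,
\[
\E\|G_s-\nabla F(W_s)\|^2\le\beta^2\delta^2\E\|W_s\|^2.
\]
Under rule \eqref{ruleU}, we have $\bar g_s=G_s$, $v_s\le\nu H_s$ and $a_{s+1}\le\omega\tan\theta$, which proves \eqref{err}. Under rule \eqref{ruleN}, let $L=\sum_ip_i(1-C_s^i)\in[0,1]$. The aggregation weights differ from $(p_i)$ by at most $2L$ in $\ell_1$-norm, so $\E_s\|g_s-G_s\|^2\le4H_s\E L^2\le4\bar qH_s$. Since $(\beta+a_{s+1})\eta\le1$,
\begin{align*}
e_s&\le\E_s\|g_s-\nabla F(W_s)\|^2\\
&\le2\|G_s-\nabla F(W_s)\|^2+8\bar qH_s,
\end{align*}
and \eqref{err} follows again.

Combining \eqref{potential}, \eqref{err} and the condition on $\omega$ gives
\[
\E V_{s+1}\le\E V_s-\eta d\,\E\|\nabla F(W_s)\|^2+\eta\mu\xi_1.
\]
Sum over $s$ and use $V_N\ge0$ and $V_0\le2\Delta+a_0R^2$. This proves \eqref{main}.

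\emph{Bounded weights.} Suppose that $\xi_3=0$ and $\E\|W_s\|^2\le D^2$. Take $\eta=1/\beta$, $a_s\equiv0$ and $\omega=0$. Then \eqref{potential} follows directly from \eqref{descent}, and \eqref{err} gives the sharpened form of \eqref{old} stated after Theorem~\ref{thm:upper}.

\emph{Sending only the kept coordinates.} Suppose that the masks are uniform and independent. In \eqref{ruleU}, replace $\nabla F_i(\tilde W_s^i)$ by $M_i\nabla F_i(\tilde W_s^i)$, where $M_i=({\rm Id}-\Pi_s^i)/(1-\rho_i)$, and let $\E_s$ condition on the past only. We have $\E_sM_i={\rm Id}$, and $\E_s\|M_iy\|^2=1/(1-\rho_i)$ for unit vectors $y$. Cauchy--Schwarz gives
\[
\E_s\ip{M_iy}{\nabla F_i(\tilde W_s^i)-\nabla F_i(W_s)}\le\beta\sqrt{\tfrac{\rho_i}{1-\rho_i}}\,\|W_s\|,
\]
which bounds the bias. The variance is at most the sum of the second moments of the independent summands. Hence Theorem~\ref{thm:upper} holds with $\delta$ replaced by $\sum_ip_i\sqrt{\rho_i/(1-\rho_i)}$ and $\nu$ by $\sum_ip_i^2/((1-q_i)(1-\rho_i)^2)$. The leading constant $4/\pi$ is unchanged.

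\section{Proof of Theorem \ref{thm:lower}}
The loss descends along the direction in which all weights are equal. Near that line we add a gradient component that vanishes at the queried models. A long descent was used in \cite{fazla} to make distance-dependent noise large. Hidden random directions \cite{carmon} and smooth interpolation \cite{drori} are established tools for lower bounds. We use Wells's extension theorem in the following form.

\begin{lemma}[{\cite[Theorem 3.4]{azagra}}]\label{lem:ext}
Let $E\subset\mathbb R^n$, $f:E\to\mathbb R$, $G:E\to\mathbb R^n$ and $M>0$. Suppose that, for all $x,y\in E$,
\begin{align}\label{wells}
&f(y)-f(x)-\tfrac12\ip{G(x)+G(y)}{y-x}\nonumber\\
&\qquad\le\tfrac M4\|x-y\|^2-\tfrac1{4M}\|G(x)-G(y)\|^2.
\end{align}
Let $U(x)=\inf_{y\in E}\{f(y)+\ip{G(y)}{x-y}+\frac M2\|x-y\|^2\}$ and $Q={\rm conv}(U+\frac M2\|\cdot\|^2)-\frac M2\|\cdot\|^2$, where ${\rm conv}$ denotes the convex envelope. Then $Q$ has an $M$-Lipschitz gradient, and $Q=f$ and $\nabla Q=G$ on $E$.
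\end{lemma}

Completing the square in $U$, and noting that a constant plus $\frac M2\|\cdot\|^2$ is convex, we also obtain
\begin{equation}\label{extlow}
\inf Q\ge\inf\nolimits_E\big(f-\|G\|^2/(2M)\big).
\end{equation}

\emph{Step 1: Parameters.} Dividing the losses and $\Delta$ by $\beta$, we may assume $\beta=1$. Let $\zeta=\sqrt\chi$. We may assume $\zeta<1/30$, since otherwise \eqref{lower} is trivial. Put $\delta_i=\sqrt{\rho_i}\le\zeta^2$ and $\iota=\frac14\zeta^2\min_{i:\delta_i>0}\delta_i$. Choose $\kappa_i,\sigma_i$ with $\kappa_i^2+\sigma_i^2=1$ as follows.
\begin{itemize}
\item[(a)] For linear-span algorithms ($c=1$), let $(\kappa_i,\sigma_i)=(0,1)$.
\item[(b)] For general algorithms with $c=c_+=1/2$, let $\kappa_i=\sigma_i=1/\sqrt2$.
\item[(c)] For general algorithms with $c=c_+>1/2$, let $(\kappa_i,\sigma_i)=(0,1)$ if $\rho_i>0$, and $(1,0)$ otherwise.
\end{itemize}
Put $\bar\kappa=\sum_ip_i\kappa_i$. In case (c), $\bar\kappa=1-p_+\ge c/\sqrt2$. Thus $\bar\kappa\ge1/3$ in cases (b) and (c).

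Let $\omega=(1-4\zeta)(1-\zeta)c\delta\in[\delta/4,\delta]$ and $\Delta'=(1-17\zeta)\Delta$. Define $\varepsilon>\omega R$ by
\begin{equation}\label{area}
\int_R^\infty w_0(r)\,dr=\Delta',\qquad w_0(r)=\sqrt{(\varepsilon^2-\omega^2r^2)_+},
\end{equation}
and put $r_1=\varepsilon/\omega$. Let $\theta\in(0,\pi/2]$ satisfy $\cos\theta=R/r_1$. The integral equals $\varepsilon^2(\theta-\sin\theta\cos\theta)/(2\omega)$. So $\varepsilon^2=(2\omega\Delta'+\omega^2R^2\tan\theta)/\theta$ if $R>0$, and $\varepsilon^2=4\omega\Delta'/\pi$ if $R=0$. In both cases,
\begin{equation}\label{epslow}
\varepsilon^2\ge(1-17\zeta)(1-5\zeta)^2\,\Phi(c\delta).
\end{equation}
Since $w_0(r)\ge\omega(r_1-r)$ on $[R,r_1]$, \eqref{area} gives $\omega(r_1-R)^2\le2\Delta$. Hence $r_1^2\le2R^2+16\Delta/\delta$. Using $\omega^2\le\delta^2\le\sum_ip_i\rho_i\le\delta\max_i\delta_i$, we get
\begin{equation}\label{epsup}
\varepsilon^2\le r_1^2\sum\nolimits_ip_i\rho_i\le16\zeta^2\Delta.
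\end{equation}

\emph{Step 2: The descent.} Define
\[
w(r)=\sup_{r'}\{w_0(r')-\zeta|r-r'|\},\qquad\varphi(r)=\int_r^\infty w.
\]
The function $w$ is $\zeta$-Lipschitz and $w_0\le w\le\varepsilon$. It vanishes for $r\ge2r_1$, because $\zeta r_1\ge\varepsilon$. As $w_0^2$ is $2\varepsilon\omega$-Lipschitz,
\[
w-w_0\le\sup_{h\ge0}\big(\sqrt{2\varepsilon\omega h}-\zeta h\big)=\frac{\varepsilon\omega}{2\zeta}.
\]
Therefore $\varphi\ge0$, and by \eqref{area} and \eqref{epsup},
\begin{equation}\label{phigap}
\varphi(R)\le\Delta'+\varepsilon^2/\zeta\le(1-\zeta)\Delta.
\end{equation}

\emph{Step 3: The hidden component.} Let $u=n^{-1/2}(1,\dots,1)$ and $W_0=Ru$. Write each point as $W=ru+x$ with $x\perp u$. If $W$ has at least $\rho_in$ zeros, Cauchy--Schwarz gives $r^2\le(1-\rho_i)\|W\|^2$, that is,
\begin{equation}\label{sparse}
\|x\|\ge\delta_i\|W\|.
\end{equation}
For a unit vector $z\perp u$, define $\mathcal Z=\{W:\ip zW=0\}$ and
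\begin{align*}
\mathcal P_i&=\{W:\|x\|\ge\delta_i\|W\|,\ |\ip zW|\le\iota\|x\|\},\\
\psi_i(W)&=\sigma_i\big((1-\zeta)\delta_i\min\{|r|,r_1\}-\|x\|\big)_+.
\end{align*}
The function $\psi_i$ is $\sigma_i\sqrt{1+\rho_i}$-Lipschitz and vanishes on $\mathcal P_i$. On $E=\mathcal Z\cup\mathcal P_i$, prescribe
\[
f(W)=\tfrac12\kappa_i\|x\|^2,\qquad G(W)=\kappa_ix+\psi_i(W)z.
\]

To verify \eqref{wells}, take $W,W'\in E$ and $\ell=\|W'-W\|$. We first show that
\begin{equation}\label{cross}
(\psi_i(W)+\psi_i(W'))\,|\ip z{W'-W}|\le\zeta\ell^2.
\end{equation}
The left side is zero unless, after possibly exchanging the points, $W\in\mathcal Z$, $\psi_i(W)>0$ and $W'\in\mathcal P_i$. In that case $\delta_i>0$, $\psi_i(W')=0$ and $\psi_i(W)\le\sqrt2\,\ell$. The $2$-Lipschitz function $W\mapsto\|x\|-(1-\zeta)\delta_i\|W\|$ is negative at $W$ and at least $\zeta\delta_i\|W'\|$ at $W'$. Hence $\|W'\|\le2\ell/(\zeta\delta_i)$, and $|\ip z{W'-W}|\le\iota\|W'\|\le\zeta\ell/2$. This proves \eqref{cross}.

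The quadratic part contributes zero to the left side of \eqref{wells}, so that side is at most $\zeta\ell^2/2$ by \eqref{cross}. Expanding the square and applying \eqref{cross} to the mixed term,
\begin{align*}
\|G(W')-G(W)\|^2&\le(\kappa_i^2+\sigma_i^2(1+\rho_i)+2\zeta)\ell^2\\
&\le(1+3\zeta)\ell^2.
\end{align*}
For $M=1+3\zeta$, the right side of \eqref{wells} is therefore at least $3\zeta\ell^2/4$. Lemma~\ref{lem:ext} provides an extension $Q_i$. On $E$ we have $\psi_i\ip zx=0$, so $\|G\|^2=\kappa_i^2\|x\|^2+\psi_i^2$. Then \eqref{extlow} gives $Q_i\ge-\rho_ir_1^2/2$.

\emph{Step 4: The losses.} Set
\[
F_i(W)=\varphi(r)+(1-4\zeta)Q_i(W).
\]
The gradient of $F_i$ has Lipschitz constant at most $\zeta+(1-4\zeta)(1+3\zeta)\le1$. By \eqref{epsup}, $\inf F\ge-8\zeta^2\Delta\ge-\zeta\Delta$. Since $F(W_0)=\varphi(R)$, \eqref{phigap} shows that Assumption~1 holds. Also $\|\nabla F_i(0)\|^2=\varepsilon^2\le\Delta$.

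Put $\bar\psi=\sum_ip_i\psi_i$ and $b=(1-\zeta)\delta\min\{|r|,r_1\}$. On $\mathcal Z$ the vectors $u,x,z$ are orthogonal, so
\begin{equation}\label{gradZ}
\|\nabla F(W)\|^2=w(r)^2+(1-4\zeta)^2(\bar\kappa^2\|x\|^2+\bar\psi^2).
\end{equation}
In case (a) with $x=0$, we have $b=\bar\psi$. In case (b), $b\le\sqrt2\,\bar\psi+\sqrt2\,\bar\kappa\|x\|$. In case (c), $b\le\bar\psi+\frac{p_+}{1-p_+}\bar\kappa\|x\|$. By Cauchy--Schwarz, each case gives $\bar\kappa^2\|x\|^2+\bar\psi^2\ge c^2b^2$. Consequently,
\begin{equation}\label{big}
\|\nabla F(W)\|^2\ge w_0(r)^2+\omega^2\min\{|r|,r_1\}^2=\varepsilon^2.
\end{equation}
This holds on the line $\mathbb Ru$ in case (a), and on all of $\mathcal Z$ in cases (b) and (c).

In the latter two cases, suppose only that $|\ip zW|\le\iota\|x\|$, and let $W^\circ$ be the projection of $W$ onto $\mathcal Z$. By \eqref{gradZ}, $\|\nabla F(W^\circ)\|\ge(1-4\zeta)\bar\kappa(1-\iota)\|x\|\ge\|x\|/4$. Smoothness and \eqref{big} now give
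\begin{equation}\label{near}
\|\nabla F(W)\|\ge(1-4\iota)\|\nabla F(W^\circ)\|\ge(1-\zeta)\varepsilon.
\end{equation}

\emph{Step 5: Hiding $z$.} Let $m=\lfloor n/2\rfloor$ and draw $z=(2m)^{-1/2}\sum_{j=1}^m\pm(\mathbf e_{2j-1}-\mathbf e_{2j})$, with independent uniform signs and standard basis vectors $\mathbf e_j$. For fixed $W$, Hoeffding's inequality gives
\[
\Pr\{|\ip zW|>\iota\|x\|\}\le2e^{-m\iota^2/2}.
\]
Choose $n_0$ so that $2(T+1)e^{-m\iota^2/2}\le\zeta$ for $n\ge n_0$.

Run the algorithm on the reference losses $\varphi(r)+\frac12(1-4\zeta)\kappa_i\|x\|^2$, which do not depend on $z$. With probability at least $1-\zeta$, all queries and the output satisfy $|\ip zW|\le\iota\|x\|$. On this event, \eqref{sparse} places each query to UE $i$ in $\mathcal P_i$, where $F_i$ and the reference loss have the same value and gradient. By induction on the queries, the run on $(F_i)$ with the same random seed is identical to the reference run.

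In cases (b) and (c), the output then satisfies \eqref{near}. In case (a), all returned gradients are multiples of $u$, so $\hat W\in\mathbb Ru$ and \eqref{big} applies. Thus $\E\|\nabla F(\hat W)\|^2\ge(1-\zeta)^3\varepsilon^2$ on average over $z$, and hence for some fixed $z$. Together with \eqref{epslow}, this proves \eqref{lower}.

\section{Proof of Theorem \ref{thm:readout}}
Fix $W$, and let $\Pi$ and $\tau$ be as in \eqref{readout}. Define
\[
\gamma_\Pi(\tau)=\nabla F(W-\tau\Pi W),\qquad\bar\gamma(\tau)=\E_\Pi\gamma_\Pi(\tau).
\]
Then $\bar g=\bar\gamma(1)$ is the mean of \eqref{ruleU} at $W_s=W$, taken over both masks and packets. Put $Y(W)=\E\|\gamma_\Pi(\tau)\|^2$.

Wirtinger's inequality \cite{hlp} states that $\int_0^1\|y\|^2\le\frac4{\pi^2}\int_0^1\|y'\|^2$ for every Lipschitz curve $y$ that vanishes at one endpoint. The curve $\gamma_\Pi-\bar\gamma$ vanishes at $0$, and $\bar\gamma-\bar g$ vanishes at $1$. Splitting into variance and mean over $\Pi$ therefore gives
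\begin{align}\label{wirt}
\E\|\gamma_\Pi(\tau)-\bar g\|^2&=\int_0^1\big(\E_\Pi\|\gamma_\Pi-\bar\gamma\|^2+\|\bar\gamma-\bar g\|^2\big)\nonumber\\
&\le\frac4{\pi^2}\int_0^1\big(\E_\Pi\|\gamma_\Pi'-\bar\gamma'\|^2+\|\bar\gamma'\|^2\big)\nonumber\\
&=\frac4{\pi^2}\int_0^1\E_\Pi\|\gamma_\Pi'\|^2\le\omega_0^2\|W\|^2,
\end{align}
where $\omega_0=2\beta\delta/\pi$. The last step uses $\|\gamma_\Pi'\|\le\beta\|\Pi W\|$ almost everywhere and $\E\Pi=\rho\,{\rm Id}$.

We measure progress by $J(W)=\E F(W-\tau\Pi W)$, a mask-averaged loss of the kind studied in \cite{mast}. It is $\beta$-smooth, $J\ge\inf F$, and $\nabla J(W)=\E({\rm Id}-\tau\Pi)\gamma_\Pi(\tau)$. By Cauchy--Schwarz,
\[
2|\E\,\tau\ip{\gamma_\Pi(\tau)}{\Pi\bar g}|\le2\delta\sqrt{Y(W)}\,\|\bar g\|\le\delta(Y(W)+\|\bar g\|^2).
\]
Polarization and \eqref{wirt} now yield
\begin{equation}\label{Jdescent}
2\ip{\nabla J(W)}{\bar g}\ge(1-\delta)(Y(W)+\|\bar g\|^2)-\omega_0^2\|W\|^2.
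\end{equation}
Smoothness and $\|\nabla F(W_0)\|^2\le2\beta\Delta$ also give
\begin{align*}
J(W_0)-\inf F&\le\Delta+\tfrac12\rho R\sqrt{2\beta\Delta}+\tfrac16\beta\rho R^2\\
&\le\Delta+\tfrac12\rho\Delta+\tfrac5{12}\beta\rho R^2\le(1+\chi)\Delta.
\end{align*}

Fix $\omega>\omega_0$ and $\theta\in(0,\pi/2)$. Put $\alpha=1-\delta-\beta\eta$, where $\eta$ solves $\theta=\omega\eta N/\sqrt\alpha$. Take $a_s$ from Lemma~\ref{lem:ric} and let $V_s=2(J(W_s)-\inf F)+a_s\|W_s\|^2$. Given the past, the variance of $g_s$ is at most its second moment, which is at most $(1+\nu)(\xi_1+2\beta^2\|W_s\|^2)$ by \eqref{default}. Put $\mu'=(\beta+\omega\tan\theta)\eta(1+\nu)$. Smoothness of $J$, \eqref{Jdescent} and \eqref{ric} give
\begin{align*}
\E V_{s+1}\le{}&\E V_s-\eta(1-\delta)\E Y(W_s)+\eta\mu'\xi_1\\
&-\eta(\omega^2-\omega_0^2-2\beta^2\mu')\E\|W_s\|^2.
\end{align*}
As $N\to\infty$, we have $\mu'\to0$ and $\eta N\to\theta\sqrt{1-\delta}/\omega$. For large $N$ the last term is non-positive, and summation gives
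\[
(1-\delta)\E\|\nabla F(\hat W)\|^2\le\frac{2(1+\chi)\Delta}{\eta N}+\mu'\xi_1+\omega^2R^2\frac{\tan\theta}{\theta}.
\]
Letting $N\to\infty$ and taking the infimum over $\omega>\omega_0$ and $\theta$ proves the theorem.

\end{document}
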